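\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\def\bits{\{0,1\}}
\def\F{{\mathbb F}}
\def\Fbar{\overline{\mathbb F}}
\def\T{{\mathcal T}}
\def\R{{\mathcal R}}
\def\Obf{{\sf Obf}}
\def\Eval{{\sf Eval}}
\def\Enc{{\sf Enc}}
\def\poly{{\rm poly}}
\def\val{{\rm val}}
\def\spn{{\rm span}}
\newcommand{\Ex}{\mathop{\bf E\/}}

\title{Bad Memory Allows Good Obfuscation:\\
Unconditional Online Obfuscation for All Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every circuit can be obfuscated, with no computational
assumption, against attackers of bounded memory. This solves a problem left
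open by Guan and Zhandry~\cite{GZ21}, who defined {\em online obfuscation}
and proposed candidates for it.

More precisely, an online obfuscator turns a circuit $C$ into a stream. A
receiver who holds an input $\xi$ computes $C(\xi)$ as the stream passes by. For
circuits of size $s$, security parameter $\lambda$ and any memory bound $S$,
our sender and receiver run in polynomial time and use
$\sqrt S\cdot\poly(s,\lambda,\log S)$ memory bits. The final state of any
attacker with $S$ memory bits and unlimited time can be simulated, up to
statistical distance $2^{-\lambda}$, from $\lceil\sqrt S\rceil$ non-adaptive
queries to $C$. Until now, only candidates were known in the classical
bounded-storage model, even against polynomial-time attackers.

The main tool is the method by which Raz~\cite{Raz} turns general branching
programs for parity learning into affine ones. We use it to show that his
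encryption scheme is {\em linear-only}: an attacker of bounded memory, who
sees many ciphertexts and is then given the key, learns only a few linear
combinations of the plaintexts.
\end{abstract}

\section{Introduction}

An attacker who can store an obfuscated program, and has unlimited time, can
run it on every input. If the program is a stream that is too long to be
stored, she can still run several copies of the honest evaluator side by
side, and learn one value of the program from each copy.

We construct an obfuscator, for all circuits, against which this is the best
possible attack, up to a constant factor in the number of values learnt.

\subsection{Obfuscation}

In the standard model, virtual black-box obfuscation of general circuits is
impossible~\cite{BGI}, and statistically secure indistinguishability
obfuscation would collapse the polynomial hierarchy~\cite{GR}. Bitansky and
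Canetti~\cite{BC} introduced {\em virtual grey-box} security, in which the
simulator has unlimited time but makes only polynomially many queries to the
circuit.

The {\em bounded-storage model} of Maurer~\cite{Maurer} restricts the memory
of the attacker instead of her time. Encryption, key agreement and oblivious
transfer can all be achieved unconditionally in this model
(see~\cite{GZ19,DQW} and the references there).

Guan and Zhandry~\cite{GZ21} initiated the study of obfuscation in the
bounded-storage model. They require that the program {\em disappear}: the
simulator may query the circuit only while the stream is being sent. They
gave a negative result for the black-box version of this notion, proposed
candidates for the grey-box version, and showed that it yields disappearing
ciphertexts and signatures. These two applications were later obtained
without obfuscation~\cite{GWZ}, but the existence of the obfuscator remained
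open.

Barhoush and Salvail~\cite{BS} constructed one-time programs, and hence online
obfuscation, using quantum communication and a bound on the attacker's
{\em quantum} memory. Recently, Barhoush, Mehta, M\"uller and
Salvail~\cite{BMMS} built simulation-secure functional encryption from online
obfuscation and one-way functions. They point out that in the classical model
their results rest on the candidates of~\cite{GZ21}, which aim at a quadratic
gap between the memory of the honest parties and that of the attacker.

Our main result gives a classical online obfuscator with a proof of security.
It handles all circuits, it is statistically secure, and it achieves a
quadratic gap up to a factor of $\poly(s,\lambda,\log S)$.

\begin{remark}
Our simulator is inefficient, as the grey-box definition allows. The stream
has polynomial length, but the polynomial is large and we have not tried to
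optimize it.
\end{remark}

\subsection{Time-Space Lower Bounds}

Raz~\cite{Raz} proved that learning $x\in\bits^n$ from random linear equations
takes either $\Omega(n^2)$ memory bits or exponentially many samples. He
concluded that encrypting a bit $T_t$ as $(a_t,\;a_t\cdot x+T_t)$, for a random
$a_t$, is secure against attackers with $o(n^2)$ memory bits. This scheme is
additively homomorphic, a property used by Guan and Zhandry in~\cite{GZ19}.

We use Raz's proof rather than his theorem. The proof labels the states of an
arbitrary learner by systems of linear equations, so that the label describes
essentially everything that the learner knows about $x$. We show that such a
labeling can be carried out for an attacker who reads ciphertexts, by a
simulator that does not know the plaintexts. The labels then tell the
simulator {\em which sums of ciphertexts} the attacker has kept.

Thus, adding up ciphertexts is the only useful thing that the attacker can
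do, even if she is later given the key. A property of this kind is called
{\em linear-only} encryption by Bitansky, Chiesa, Ishai, Ostrovsky and
Paneth~\cite{BCIOP}, and we borrow their term. In the computational setting it
is an assumption. Here it is proved (Lemma~\ref{lem:linear}).

\subsection{Our Results}

\subsubsection*{Online Obfuscation}

An online obfuscator is {\em $(S,k,\epsilon)$-secure} if the final state of any
attacker with $S$ memory bits can be simulated, up to statistical distance
$\epsilon$, from $k$ non-adaptive queries to the circuit. All our obfuscators
are perfectly correct. Section~\ref{sec:def} gives the definition and shows
that it implies the interactive one of~\cite{GZ21}.

\subsubsection*{Main Result}

\begin{theorem}\label{thm:main}
For all $s,\lambda,S$, there is an
$(S,\lceil\sqrt S\rceil,2^{-\lambda})$-secure online obfuscator for circuits of
size $s$. Both the obfuscator and the evaluator run in time
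$\poly(s,\lambda,S)$ and use $\sqrt S\cdot\poly(s,\lambda,\log S)$ memory bits.
\end{theorem}

In Section~\ref{sec:main} we prove a more general statement,
Theorem~\ref{thm:formal}. There, once the evaluator's memory is large enough,
the number of queries is about five times the number of evaluators that fit
in the attacker's memory.

\subsubsection*{Beyond a Quadratic Gap}

Replacing one component of the construction gives an arbitrary polynomial
gap. The price is either a large sender or a computational assumption.

\begin{theorem}\label{thm:gap}
For all $s,\lambda,S$, there is an
$(S,\,3S+\poly(s,\lambda,\log S),\,2^{-\lambda})$-secure online obfuscator for
circuits of size $s$, with running times $\poly(s,\lambda,S)$, whose evaluator
uses $\poly(s,\lambda,\log S)$ memory bits.

If one-way functions exist and $s,S\le\poly(\lambda)$, the memory of the
obfuscator can also be reduced to $\poly(s,\lambda,\log S)$. Security then
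holds, with negligible error, against polynomial-time attackers and
distinguishers.
\end{theorem}

\section{Preliminaries}

Logarithms are to base 2, and $[n]=\{1,\ldots,n\}$. We write
$Y\approx_\epsilon Y'$ if the statistical distance between $Y$ and $Y'$ is at
most $\epsilon$.

Throughout, $\F$ is the field with $q=2^\ell$ elements, given in a fixed public
representation, and $\beta_1,\ldots,\beta_\ell$ is a basis of $\F$ over $\F_2$.
The space of polynomials of degree at most $j$ is $\F[X]_{\le j}$.

Let $\chi(c)=(-1)^{{\rm Tr}(c)}$, where ${\rm Tr}:\F\to\F_2$ is the trace. The
Cauchy-Schwarz inequality and Parseval's identity show that the statistical
distance between random variables $Y,Y'\in\F^n$ is at most
\begin{equation}\label{eq:fourier}
\frac12\Big(\sum_{\alpha\in\F^n}
\big(\Ex\chi(\alpha\cdot Y)-\Ex\chi(\alpha\cdot Y')\big)^2\Big)^{1/2}.
\end{equation}

Let $\Fbar$ be the algebraic closure of $\F$. The {\em orbit} of $z\in\Fbar$ is
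$\{z,z^q,z^{q^2},\ldots\}$. If it has $t$ elements, then the field $\F(z)$ has
$q^t$ elements. A set $Z\subseteq\Fbar$ is {\em closed} if it is a union of
orbits. A function $f$ from a closed set to $\Fbar$ is {\em equivariant} if
$f(z^q)=f(z)^q$ for all $z$. Polynomials over $\F$ are equivariant. A
{\em random equivariant function} is obtained by choosing $f(z)\in\F(z)$
uniformly and independently, for one point $z$ in each orbit.

There are $q^{|Z|}$ equivariant functions on a finite closed set $Z$, so they
are exactly the restrictions of the polynomials in $\F[X]_{\le|Z|-1}$. Hence,
on a closed set of size at most $D$, a uniform polynomial in $\F[X]_{\le D-1}$
is distributed as a random equivariant function.

\section{Proof Outline}

\subsubsection*{The High-Level Approach}

We restrict the attacker in three steps. She starts as an arbitrary branching
program. We first replace her by an algorithm that makes $k$ linear queries to
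each of several tables, then by one that evaluates each of several polynomials
at $k$ points, and finally by one that evaluates the circuit on $k$ inputs.

\subsubsection*{From Branching Programs to Linear Queries}

To send a table $T\in\F^m$, we encrypt its entries by Raz's scheme, with a key
$x\in\F^n$, and then reveal $x$. A receiver obtains a linear function of $T$ by
keeping one combination of the ciphertexts. (Revealing a key only at the end
is also how~\cite{BS} limit the number of evaluations, in the quantum model.)

The simulator runs the attacker on a uniformly random stream, and maintains a
small space spanned by combinations of the vectors $a_t$. In each step it adds
$a_t$ to this space, and then drops the part that the attacker's new state has
forgotten. What to drop is decided by a greedy grouping of subspaces, as
in~\cite{Raz}.

We depart from~\cite{Raz} in grouping only the left-hand sides of the
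equations. The groups therefore do not depend on $T$. The simulator records
how each surviving vector is expressed through the $a_t$, and these
expressions are its queries.

\subsubsection*{From Linear Queries to Point Queries}

A linear query to a polynomial $P$ may combine its values at very many points.
To prevent this, the table contains a random polynomial $A$ together with
$P^Q+AB$. Here $B$ is a random polynomial of degree at most $k$ that is
revealed afterwards, and $Q$ is a power of two. The mask $AB$ destroys all
queries except those supported on $k$ points of $\Fbar$, with multiplicities.
Raising $P$ to the power $Q$ makes the multiplicities useless.

\subsubsection*{From Point Queries to Circuit Queries}

We garble the circuit, taking the wire labels to be random polynomials. Each
point $z$ then carries its own garbled circuit, which can be evaluated on only
one input, the one encoded by $z$. The attacker sees few points, so these
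garbled circuits look independent, and a random polynomial can play the role
of a random oracle.

\section{Distributions over Subspaces}\label{sec:dist}

The two lemmas of this section are variants of Lemmas~4.1--4.3 in the arXiv
version of~\cite{Raz}, stated for spaces of equations instead of spaces of
solutions.

The first lemma says that equations whose left-hand sides are unpredictable
can be dropped. For a subspace $W\subseteq\F^n$ and a linear function $\theta$
defined on $W$, let
$${\rm Sol}(W,\theta)=\{y\in\F^n:\ \alpha\cdot y=\theta(\alpha)
\mbox{ for all }\alpha\in W\}.$$

\begin{lemma}\label{lem:drop}
Fix a subspace $E\subseteq\F^n$. Let $(W,\theta)$ be a random pair, where
$W\supseteq E$ is a subspace of dimension at most $k+1$ and $\theta:W\to\F$ is
linear. Suppose that $\Pr[\alpha\in W]\le q^{-r}$ for every $\alpha\notin E$.
Given $(W,\theta)$, choose $y'\in{\rm Sol}(W,\theta)$ and
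$y\in{\rm Sol}(E,\theta)$ uniformly. Then the statistical distance between $y$
and $y'$ is at most $q^{(k+1-r)/2}$.
\end{lemma}

\begin{proof}
Given $(W,\theta)$, the expectation of $\chi(\alpha\cdot y')$ is
$\chi(\theta(\alpha))$ for $\alpha\in W$, and is 0 for $\alpha\notin W$. The same
holds for $y$, with $E$ in place of $W$. Hence the difference
$\Ex\chi(\alpha\cdot y')-\Ex\chi(\alpha\cdot y)$ is 0 for $\alpha\in E$, and has
absolute value at most $\Pr[\alpha\in W]$ otherwise. The sum
in~\eqref{eq:fourier} is therefore at most
$$\sum_{\alpha\notin E}\Pr[\alpha\in W]^2\le q^{-r}\,\Ex|W|\le q^{k+1-r}.
\qedhere$$
\end{proof}

The second lemma divides subspaces into heavy groups, to each of which the
first lemma applies.

\begin{lemma}\label{lem:group}
Let $\mu$ be a finite non-negative measure on the subspaces of $\F^n$, and let
$r,\eta>0$. There is a partial map $\sigma$ from subspaces to subspaces with
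the following properties.
\begin{enumerate}
\item The subspaces on which $\sigma$ is undefined have measure at most $\eta$.
\item $\sigma(W)\subseteq W$ whenever $\sigma(W)$ is defined.
\item For every $E$ in the image of $\sigma$, we have
$\mu(\sigma^{-1}(E))>\eta\,q^{-r\dim E}$.
\item For every $E$ in the image of $\sigma$ and every $\alpha\notin E$,
$$\mu\{W\in\sigma^{-1}(E):\alpha\in W\}\le q^{-r}\mu(\sigma^{-1}(E)).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\R$ be the family of subspaces on which $\sigma$ has not yet been defined.
As long as $\mu(\R)>\eta$, choose a subspace $E$ that maximizes
$$q^{r\dim E}\cdot\mu\{W\in\R:E\subseteq W\},$$
and set $\sigma(W)=E$ for all $W\in\R$ that contain $E$. The maximum is
positive, so no $E$ is chosen twice and the process ends. The first two
properties are immediate. Comparing $E$ with $\{0\}$ gives the third, and
comparing $E$ with $E+\spn(\alpha)$ gives the fourth.
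\end{proof}

\section{Attackers, Obfuscators and Encodings}\label{sec:def}

\subsection{Attackers}

A {\em stream} is a sequence of symbols, of fixed length. An {\em attacker with
memory $S$} is a layered branching program with one start vertex and at most
$2^S$ vertices in each layer. It moves from each layer to the next according
to the current symbol, and its {\em output} is the last vertex reached.

A symbol may consist of many field elements, which only helps the attacker.
The honest parties read and write one field element at a time. A randomized
attacker is a distribution over branching programs. Our simulators can begin
by sampling the program, so we consider only deterministic attackers.

\subsection{Online Obfuscators}

A {\em wiring} of size $s$ has wires $1,\ldots,s$, of which the first $\nu\ge2$
are inputs. Every other wire $w$ is a {\em gate}, and reads two distinct
earlier wires $w',w''$. Some gates $o_1,\ldots,o_{\nu'}$, with $\nu'\ge1$, are
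outputs, and no gate reads them. A {\em circuit} $C$ with this wiring assigns a
function $f_w:\bits^2\to\bits$ to every gate $w$.

We treat the wiring as public. This loses no generality, since all circuits of
size $s$ with given input and output lengths fit in a single wiring of size
$O(s^2)$. Indeed, each input of a gate, and each output of the circuit, can be
selected among the earlier wires by a chain of at most $s$ gates, each of
which copies one of its two arguments.

\begin{definition}{\bf Online Obfuscator:}\label{def:obf}
An online obfuscator for a wiring is a pair of algorithms. The randomized
algorithm $\Obf$ receives a circuit $C$ with that wiring and writes a stream.
The algorithm $\Eval$ receives $\xi\in\bits^\nu$, reads the stream once, and
always outputs $C(\xi)$.

{\bf Security:} The obfuscator is $(S,k,\epsilon)$-secure if for every attacker
with memory $S$ there is a randomized simulator, making a single batch of at
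most $k$ queries to an oracle, such that the following holds for every $C$.
The output of the attacker on $\Obf(C)$ is within statistical distance
$\epsilon$ of the output of the simulator with oracle $C$.
\end{definition}

\begin{remark}
In~\cite{GZ21,BMMS}, the attacker interacts with a challenger, and between
rounds of interaction receives up to $t$ fresh obfuscations. The simulator has
access to the circuit only at the times at which a stream would be sent.
Definition~\ref{def:obf} implies this notion, with error $t\epsilon$ and $k$
queries per stream. The simulator runs the attacker itself during the
interaction. For each stream, it applies Definition~\ref{def:obf} with the
attacker's current state as the start vertex. The streams use independent
randomness, so they can be replaced one at a time, at a cost of $\epsilon$
each.
\end{remark}

\subsection{Linear-Only Encodings}

\begin{definition}{\bf Linear-Only Encoding:}
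A randomized map $\Enc$ from tables $T\in\F^m$ to streams is
$(S,k,\epsilon)$-linear-only if for every attacker with memory $S$ there is a
randomized simulator of the following form. It chooses
$u_1,\ldots,u_k\in\F^m$, receives $u_1\cdot T,\ldots,u_k\cdot T$, and outputs a
vertex. For every $T$, this vertex is within statistical distance $\epsilon$ of
the output of the attacker on $\Enc(T)$.
\end{definition}

\section{From Branching Programs to Linear Queries}\label{sec:linear}

The encoding $\Enc_1(T)$ chooses $x,a_1,\ldots,a_m\in\F^n$ uniformly and
independently, and writes
$$(a_1,b_1),\ \ldots,\ (a_m,b_m),\ x,
\qquad\mbox{where } b_t=a_t\cdot x+T_t.$$
Apart from counters, the sender stores only $x$ and a running inner product.
To compute $u\cdot T$, a receiver accumulates the $n+1$ field elements
$(a,b)=\sum_t u_t\,(a_t,b_t)$, and outputs $b-a\cdot x$.

\begin{lemma}\label{lem:linear}
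Let $k\ge1$, $n\ge32k$ and $m\le q^{n/32}$. Then $\Enc_1$ is
$\left(\frac12kn\ell,\;k,\;3m\,q^{-n/16}\right)$-linear-only.
\end{lemma}

\begin{proof}
Fix an attacker of width at most $d=q^{kn/2}$. Let $\delta=q^{-n/16}$ and
$r=n/4$. In the {\em uniform run}, the attacker reads independent uniform
pairs $(a_t,b_t)\in\F^n\times\F$. Let $V_t$ be the vertex that it reaches after
$t$ pairs. The uniform run does not involve $T$.

\subsubsection*{The Labels:}

By induction on $t\in[m]$, we define a function $\sigma_t$. It maps a vertex $v$
in layer $t$ and a subspace $W$ to a subspace $\sigma_t(v,W)\subseteq W$ of
dimension at most $k$. These functions label the run by
\begin{equation}\label{eq:labels}
E_0=\{0\},\qquad W_t=E_{t-1}+\spn(a_t),\qquad E_t=\sigma_t(V_t,W_t).
\end{equation}

Suppose that $\sigma_1,\ldots,\sigma_{t-1}$ have been defined. Then $W_t$ is
defined, and $\dim W_t\le k+1$. For each $v$ in layer $t$, apply
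Lemma~\ref{lem:group}, with $\eta=\delta/d$, to the measure
$$\mu_v(W)=\Pr[V_t=v,\ W_t=W].$$
Let $\sigma_t(v,\cdot)$ be the resulting map, with the value $\{0\}$ wherever
that map is undefined. We say that step $t$ {\em fails} if $W_t$ is outside the
domain of the partial map for $V_t$. This has probability at most
$d\eta=\delta$.

\subsubsection*{The Labels Have Dimension at Most $k$:}

Suppose that some $E$ in the image of $\sigma_t(v,\cdot)$ has dimension greater
than $k$. The subspaces mapped to $E$ contain $E$ and have positive total
measure, and $\dim W_t\le k+1$. Hence $\dim E=k+1$, and all of that measure is
on $E$ itself. By the third property in Lemma~\ref{lem:group},
\begin{equation}\label{eq:lower}
\Pr[W_t=E]>\frac{\delta}{d}\cdot q^{-(k+1)n/4}>q^{-\frac34(k+1)n}.
\end{equation}

For an upper bound we use Raz's measure of progress, the dimension of the
intersection with $E$. Call a step $i\le t$ {\em useful} if
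$a_i\in E_{i-1}+E$. Given the earlier steps, this has probability at most
$q^{2k+1-n}$. If step $i$ is not useful, then $W_i\cap E=E_{i-1}\cap E$. If it
is useful, then $\dim(W_i\cap E)\le\dim(E_{i-1}\cap E)+1$. Since
$E_i\subseteq W_i$, the event $W_t=E$ requires $k+1$ useful steps. By a union
bound over their positions,
$$\Pr[W_t=E]\le\left(m\,q^{2k+1-n}\right)^{k+1}\le q^{-\frac78(k+1)n},$$
where we used $m\le q^{n/32}$ and $2k+1\le3n/32$. This
contradicts~\eqref{eq:lower}, and completes the definition of $\sigma_t$.

\subsubsection*{The Simulator:}

The simulator performs the uniform run and computes its labels. It also
maintains a linear map $\pi_t:E_t\to\F^m$, which records how each vector of
$E_t$ was formed from $a_1,\ldots,a_t$. Given $\pi_{t-1}$, let
$\pi'_t:W_t\to\F^m$ be its linear extension that sends $a_t$ to the $t$-th unit
vector. (If $a_t\in E_{t-1}$, let $\pi'_t=\pi_{t-1}$.) Let $\pi_t$ be the
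restriction of $\pi'_t$ to $E_t$.

Now fix $T$. For $\alpha\in W_t$, define
$$\theta_t(\alpha)=\sum_{i\le t}\pi'_t(\alpha)_i\,(b_i-T_i),$$
and let $\theta_0=0$. Thus $\theta_t$ agrees with $\theta_{t-1}$ on $E_{t-1}$,
and $\theta_t(a_t)=b_t-T_t$ if $a_t\notin E_{t-1}$. Given the first $t$ steps of
the run, let $y_t$ be uniform in ${\rm Sol}(E_t,\theta_t)$, and let $y'_t$ be
uniform in ${\rm Sol}(W_t,\theta_t)$.

The simulator queries $\pi_m(\alpha)$ for all $\alpha$ in a basis of $E_m$.
These are at most $k$ queries, chosen without access to $T$, and the answers
determine $\theta_m$ on $E_m$. The simulator samples $y_m$, and outputs the
vertex to which the attacker moves from $V_m$ on the symbol $y_m$.

\subsubsection*{The Simulation is Accurate:}

Let $\hat V_t$ be the vertex reached after $t$ pairs of the real stream
$\Enc_1(T)$, and let $\hat E_t$ be the label obtained by applying the
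rule~\eqref{eq:labels} to the real run. We prove by induction that
\begin{equation}\label{eq:induction}
(\hat V_t,\hat E_t,x)\approx_{3t\delta}(V_t,E_t,y_t).
\end{equation}
The case $t=m$ proves the lemma. For $t=0$, both $x$ and $y_0$ are uniform.

Let $\T_t$ be the following randomized map. On input $(v,E,z)$, it chooses a
uniform $a\in\F^n$ and moves from $v$, on the symbol $(a,\,a\cdot z+T_t)$, to a
vertex $v^+$. It outputs $(v^+,\sigma_t(v^+,E+\spn(a)),z)$. Then
$\T_t(\hat V_{t-1},\hat E_{t-1},x)$ is distributed as $(\hat V_t,\hat E_t,x)$.
Applying $\T_t$ cannot increase statistical distance, so the inductive step
follows from
\begin{equation}\label{eq:step}
\T_t(V_{t-1},E_{t-1},y_{t-1})\ \approx_\delta\ (V_t,E_t,y'_t)
\ \approx_{2\delta}\ (V_t,E_t,y_t).
\end{equation}

For the first relation, fix the first $t-1$ steps of the uniform run, and take
$a=a_t$. Except with probability $q^{k-n}\le\delta$, we have $a\notin E_{t-1}$.
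For each such $a$, the value $b=a\cdot y_{t-1}+T_t$ is uniform in $\F$, as is
$b_t$. Given $b$, the vector $y_{t-1}$ is uniform among the elements of
${\rm Sol}(E_{t-1},\theta_{t-1})$ that satisfy $a\cdot y=b-T_t$. This is the
distribution of $y'_t$ given $b_t=b$.

For the second relation, condition on the event that $V_t=v$, $E_t=E$, and
step $t$ does not fail. By the fourth property in Lemma~\ref{lem:group}, every
$\alpha\notin E$ belongs to $W_t$ with conditional probability at most
$q^{-r}$. By Lemma~\ref{lem:drop}, the conditional distributions of $y'_t$ and
$y_t$ are within distance $q^{(k+1-r)/2}\le\delta$, since $k+1\le n/16$.
Failure contributes at most another $\delta$. This proves~\eqref{eq:step}.
\end{proof}

\section{From Linear Queries to Point Queries}\label{sec:point}

In this section we use a linear-only encoding $\Enc$ to send a polynomial
$P\in\F[X]_{\le J}$. Let $Q$ be the power of two with $2k\le Q<4k$, and let
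$$e=QJ,\qquad M=e+2k+1,\qquad m=2M.$$
Assume that $m\le q$, and let $p_1,\ldots,p_M$ be the first $M$ elements of
$\F$.

\begin{definition}{\bf The Stream of a Polynomial:}\label{def:stream}
Choose $A\in\F[X]_{\le e+k}$ and $B\in\F[X]_{\le k}$ uniformly and
independently. Let $G=P^Q+AB$, and let
$$T=\big(A(p_1),G(p_1),\ldots,A(p_M),G(p_M)\big)\in\F^m.$$
The stream of $P$ is $\Enc(T)$, followed by $B$.
\end{definition}

{\bf Receiving:} For $z\in\F$, the values $A(z)$ and $G(z)$ are linear functions
of $T$. Their coefficients are given by Lagrange's formula, and each can be
computed, when needed, with $O(1)$ field elements of memory. The receiver
obtains these two values, computes $B(z)$ while reading $B$, and recovers
$P(z)$ as the unique $Q$-th root of $G(z)-A(z)B(z)$.

{\bf Sending:} A sender who can evaluate $P$ can produce the entries of $T$, in
order, with $O(k)$ additional field elements. It stores $B$. The first $e+k+1$
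values of $A$ are fresh random elements. The last $k$ values are fixed linear
combinations of these, and are accumulated along the way.

\medskip
A linear function of $T$ has the form $\phi(G)+\psi(A)$, where $\phi$ and $\psi$
are linear functionals on $\F[X]_{\le e+2k}$ and $\F[X]_{\le e+k}$. The next
lemma describes the functions from which the mask $A$ cancels. The determinant
argument in its proof goes back to Flanders~\cite{Flanders}.

\begin{lemma}\label{lem:mask}
Let $U$ be a vector space of pairs $(\phi,\psi)$, of dimension at most $k$. For
$B\in\F[X]_{\le k}$, let
$$U_B=\{(\phi,\psi)\in U:\ \phi(AB)+\psi(A)=0
\mbox{ for all }A\in\F[X]_{\le e+k}\}.$$
With probability at least $1-1/q$ over a uniform $B$, there is a non-zero
$g\in\F[X]_{\le k}$ such that $\phi(g^2h)=0$ for all $(\phi,\psi)\in U_B$ and
all $h\in\F[X]_{\le e}$.
\end{lemma}

\begin{proof}
By the {\em rank} of $\phi$ we mean the rank of the bilinear form
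$(A,B)\mapsto\phi(AB)$ on $\F[X]_{\le e+k}\times\F[X]_{\le k}$. If $\phi$ has the
full rank $k+1$, then $(\phi,\psi)$ lies in $U_B$ for at most one of the
$q^{k+1}$ polynomials $B$. Since $|U|\le q^k$, with probability at least
$1-1/q$ all the elements of $U_B$ have rank at most $k$. Fix such a $B$.

Choose $(\phi^*,\psi^*)\in U_B$ of maximal rank $\rho\le k$. There is a non-zero
$g\in\F[X]_{\le k}$ with
\begin{equation}\label{eq:kernel}
\phi^*(Ag)=0\qquad\mbox{for all }A\in\F[X]_{\le e+k}.
\end{equation}
There are also $A_1,\ldots,A_\rho\in\F[X]_{\le e+k}$ and
$B_1,\ldots,B_\rho\in\F[X]_{\le k}$ for which the matrix $(\phi^*(A_iB_j))$ is
the identity.

Let $(\phi,\psi)\in U_B$ and $h\in\F[X]_{\le e}$. Put $A_{\rho+1}=gh$ and
$B_{\rho+1}=g$. For $\tau\in\F$, consider the matrix
$$\big((\phi^*+\tau\phi)(A_iB_j)\big)_{i,j\in[\rho+1]}.$$
It is singular for every $\tau$, because $U_B$ is a vector space and $\rho$ is
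maximal. Its determinant is a polynomial in $\tau$ of degree at most $k+1<q$,
so it is the zero polynomial.

At $\tau=0$, the last column is zero by~\eqref{eq:kernel}. The last row is also
zero, by~\eqref{eq:kernel} with $A=hB_j$. The remaining block is the identity.
Hence the coefficient of $\tau$ in the determinant is
$\phi(A_{\rho+1}B_{\rho+1})=\phi(g^2h)$, which must be 0.
\end{proof}

\begin{lemma}\label{lem:point}
Assume that $\Enc$ is $(S,k,\epsilon)$-linear-only. For every attacker with
memory $S$ there is a simulator that chooses a closed set $Z\subseteq\Fbar$ of
size at most $k$, receives the values of $P$ on $Z$, and outputs a vertex. For
every $P\in\F[X]_{\le J}$, this vertex is within statistical distance
$\epsilon+1/q$ of the output of the attacker on the stream of $P$.
\end{lemma}

\begin{proof}
Replace the part of the attacker that reads $\Enc(T)$ by its linear simulator.
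For every fixed $A$ and $B$, this changes the output distribution by at most
$\epsilon$. Fix the coins of the linear simulator, which are independent of $A$
and $B$. Let $(\phi_i,\psi_i)$, for $i\in[k]$, be its queries, and let $U$ be
their span. It remains to generate $B$ together with the vector of answers.
This vector is $\Phi(P^Q)+\Lambda_B(A)$, where
$$\Phi(G)=(\phi_i(G))_{i\in[k]},\qquad
\Lambda_B(A)=(\phi_i(AB)+\psi_i(A))_{i\in[k]}.$$
Given $B$, it is uniform in the coset $\Phi(P^Q)+{\rm image}(\Lambda_B)$.

The new simulator samples $B$ and finds $g$ as in Lemma~\ref{lem:mask}. It gives
up if there is no such $g$, which has probability at most $1/q$. It takes $Z$
to be the set of roots of $g$ in $\Fbar$. From the values of $P$ on $Z$, it
computes the remainder $P_0\in\F[X]_{\le J}$ of $P$ modulo
$\prod_{z\in Z}(X-z)$. It then answers the queries with
$\Phi(P_0^Q)+\Lambda_B(A)$, for a uniform $A$.

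We show that this gives the same coset. Since $Q$ is a power of the
characteristic, $P^Q-P_0^Q=(P-P_0)^Q$. This polynomial vanishes to order at
least $Q\ge2k$ at each root of $g$, and has degree at most $e$. So it equals
$g^2h$ for some $h\in\F[X]_{\le e}$. If $\gamma\in\F^k$ is orthogonal to the
image of $\Lambda_B$, then $\sum_i\gamma_i(\phi_i,\psi_i)\in U_B$, and hence
$\gamma\cdot\Phi(g^2h)=0$. Therefore $\Phi(P^Q)-\Phi(P_0^Q)$ is in the image of
$\Lambda_B$.
\end{proof}

\section{From Point Queries to Circuit Queries}\label{sec:garble}

In this section we represent a circuit by a list of polynomials. The
construction is a form of Yao's garbled circuit~\cite{Yao}. The global offset
$\Delta$ is taken from~\cite{KS}, and interpolation was used for garbling
in~\cite{PSSW}. Garbling afresh for each input is a known way to bootstrap
obfuscation~\cite{Applebaum}, and random polynomials were used against a
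bounded number of evaluations in~\cite{GVW}. What we need in addition is that
the whole garbling, including the selection of the input labels, be given by
univariate polynomials of low degree.

Fix a wiring of size $s\le\ell$ and a circuit $C$ with that wiring. Let
$$N=3s^2,\qquad D=4Nk.$$

\subsection{The List of Polynomials}

Fix $\omega\in\F\setminus\F_2$. We identify $(c_1,c_2)\in\bits^2$ with
$c_1+\omega c_2$, an element of the additive group
$\Omega=\{0,1,\omega,1+\omega\}$.

Choose $\Delta\in\F$ uniformly, replacing 0 by 1. Thus $\Delta\ne0$, and each
value has probability at most $2/q$. Put $\Delta_{o_j}=\beta_j$ for the outputs,
and $\Delta_w=\Delta$ for all other wires. Choose independent uniform
polynomials in $\F[X]_{\le D-1}$: a polynomial $L_w$ for each wire $w$, and a
polynomial $H_w$ for each gate $w$.

For a gate $w$, let $K_w=L_{w'}+\omega L_{w''}$, and let
\begin{equation}\label{eq:gate}
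\Gamma_w(X,Y)=\sum_{c\in\Omega}
\Big(H_w\big(K_w(X)+c\Delta\big)+L_w(X)+f_w(c)\Delta_w\Big)
\prod_{c'\in\Omega\setminus\{c\}}\frac{Y-K_w(X)-c'\Delta}{(c-c')\Delta}.
\end{equation}
For each $z\in\Fbar$, $\Gamma_w(z,Y)$ is the unique polynomial of degree at most
3 in $Y$ that satisfies
\begin{equation}\label{eq:interp}
\Gamma_w(z,K_w(z)+c\Delta)=H_w(K_w(z)+c\Delta)+L_w(z)+f_w(c)\Delta_w
\qquad\mbox{for all }c\in\Omega.
\end{equation}
Write $\Gamma_w(X,Y)=\sum_{j=0}^3\Gamma_{w,j}(X)\,Y^j$.

\begin{definition}{\bf The List of a Circuit:}
The list of $C$ consists of the following polynomials, in this order.
\begin{enumerate}
\item {\bf Inputs:} For each $i\in[\nu]$, the constants $L_i(0)$ and
$L_i(\beta_i)+\Delta$, followed by the polynomials $L_i(X)+L_i(X+\beta_j)$ for
$j\in[\nu]\setminus\{i\}$.
\item {\bf Gates:} For each gate $w$, in increasing order, the polynomials
$\Gamma_{w,0},\ldots,\Gamma_{w,3}$ and $H_w$.
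\item {\bf Output:} The polynomial $\sum_jL_{o_j}$.
\end{enumerate}
\end{definition}

Since $s\ge3$, the list has $\nu(\nu+1)+5(s-\nu)+1\le N$ polynomials. Each has
degree at most $(D-1)^2+3(D-1)\le2D^2$.

\subsection{Evaluation}

We associate an input $\xi(z)\in\bits^\nu$ with every $z\in\Fbar$. If
$z=\sum_{i\le\nu}\xi_i\beta_i$ for some $\xi\in\bits^\nu$, then $\xi(z)=\xi$.
Otherwise $\xi(z)$ is the all-zero input. Let $\val_w(z)\in\bits$ be the value
of wire $w$ on the input $\xi(z)$. It is constant on each orbit. Define
$$\tilde L_w(z)=L_w(z)+\val_w(z)\Delta_w,\qquad
\tilde K_w(z)=\tilde L_{w'}(z)+\omega\tilde L_{w''}(z).$$

For distinct $i,j\in[\nu]$ we have $\val_i(z+\beta_j)=\val_i(z)$ for all
$z\in\Fbar$. Hence the input polynomials satisfy
\begin{equation}\label{eq:inputs}
\begin{gathered}
L_i(0)=\tilde L_i(0),\qquad L_i(\beta_i)+\Delta=\tilde L_i(\beta_i),\\
L_i(z)+L_i(z+\beta_j)=\tilde L_i(z)+\tilde L_i(z+\beta_j).
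\end{gathered}
\end{equation}
For a gate $w$, we have $\tilde K_w(z)=K_w(z)+c\Delta$ with
$c=(\val_{w'}(z),\val_{w''}(z))$. So~\eqref{eq:interp} gives
\begin{equation}\label{eq:active}
\Gamma_w(z,\tilde K_w(z))=H_w(\tilde K_w(z))+\tilde L_w(z).
\end{equation}
Finally,
\begin{equation}\label{eq:output}
\sum_jL_{o_j}(z)=\sum_j\tilde L_{o_j}(z)+\sum_jC(\xi(z))_j\,\beta_j.
\end{equation}

\begin{lemma}\label{lem:eval}
Given $\xi$, one can compute $C(\xi)$ by going over the list once, evaluating
each polynomial at no more than one point of $\F$, and storing $O(s)$ field
elements.
\end{lemma}

\begin{proof}
Let $z=\sum_i\xi_i\beta_i$. We compute $\tilde L_w(z)$ for each wire in turn.
For an input $i$, one of the two constants is $\tilde L_i(\xi_i\beta_i)$. We
walk from $\xi_i\beta_i$ to $z$, adding $\beta_j$ for each $j\ne i$ with
$\xi_j=1$, and update the value of $\tilde L_i$ by~\eqref{eq:inputs}. For a
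gate $w$, we already know $\tilde K_w(z)$. We evaluate the polynomials
$\Gamma_{w,j}$ at $z$ and $H_w$ at $\tilde K_w(z)$, and use~\eqref{eq:active}.
At the end, \eqref{eq:output} gives $C(\xi)$.
\end{proof}

\subsection{Security}

A {\em point attacker} is an algorithm, with unlimited memory, that goes over
the list in order. For each polynomial it chooses a closed set of at most $k$
points, depending on the earlier answers, and receives the values of the
polynomial on that set.

\begin{lemma}\label{lem:garble}
For every point attacker there is a simulator, making a single batch of at
most $k$ queries to $C$, that for every $C$ generates the view of the attacker
up to statistical distance $2sD^2/q$.
\end{lemma}

\begin{proof}
We may assume that the attacker is deterministic.

\subsubsection*{The Real Game:}

To answer the queries to one polynomial of the list, it is enough to evaluate
each $L_w$ and each $H_w$ on a closed set of at most $4k$ points. In total,
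each of them is evaluated on a closed set of at most $4Nk=D$ points. Any
complete record of these evaluations therefore has the same probability for
random polynomials as for random equivariant functions. So the view is
unchanged if all the $L_w$ and $H_w$ are replaced by independent random
equivariant functions on $\Fbar$, and the answers are computed by the same
formulas. We call this the {\em real game}.

For fixed $\Delta$, the difference $\tilde L_w-L_w$ is a fixed equivariant
function. Hence, in the real game, the $\tilde L_w$ are independent random
equivariant functions, and are independent of $\Delta$ and of the $H_w$.

\subsubsection*{The Ideal Game:}

Choose independent random equivariant functions $\tilde L_w$ for the wires, and
$H_w,R_{w,0},R_{w,1},R_{w,2}$ for the gates. Define $\tilde K_w$ as before.
Answer queries to the input and output polynomials by the right-hand sides
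of~\eqref{eq:inputs} and~\eqref{eq:output}. Answer queries to $H_w$ directly.
Answer a query to $\Gamma_{w,j}$ at $z$ by the coefficient of $Y^j$ in
\begin{equation}\label{eq:ideal}
H_w(\tilde K_w(z))+\tilde L_w(z)+
\big(Y-\tilde K_w(z)\big)\big(R_{w,0}(z)+R_{w,1}(z)Y+R_{w,2}(z)Y^2\big).
\end{equation}

The circuit appears in this game only in~\eqref{eq:output}, through its values
on a single batch of at most $k$ inputs. The simulator plays the ideal game,
sampling the random functions as they are needed. For the analysis we also
choose $\Delta$ in the ideal game, independently of everything else.

\subsubsection*{The Games Agree Outside a Bad Event:}

For a gate $w$, let $Z_w$ be the union of the sets chosen for
$\Gamma_{w,0},\ldots,\Gamma_{w,3}$, and let $Z'_w$ be the set chosen for $H_w$.
These sets are closed, with $|Z_w|\le4k$ and $|Z'_w|\le k$. An execution is
{\em bad} if, for some gate $w$, one of the following holds:
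\begin{enumerate}
\item[(a)] $\tilde K_w$ is not injective on $Z_w$.
\item[(b)] $\tilde K_w(z)+c\Delta\in\tilde K_w(Z_w)\cup Z'_w$ for some $z\in Z_w$
and $c\in\Omega\setminus\{0\}$.
\end{enumerate}

Fix $\Delta$ and all the functions $\tilde L_w$. A view then determines the
query sets, and determines whether the execution is bad. We claim that a view
that is not bad has the same probability in both games. It is enough to show
that, on its fixed query sets, the answers have the same distribution.

The answers for the input and output polynomials are fixed, and are the same
in both games. Different gates use independent randomness, so consider one
gate $w$. Fix $H_w$ on the closed set $\tilde K_w(Z_w)\cup Z'_w$. This fixes the
answers for $H_w$. By~\eqref{eq:active} and~\eqref{eq:ideal}, it also gives the
real and the ideal cubic the same value at $Y=\tilde K_w(z)$, for every
$z\in Z_w$. Each cubic is then determined by its values at the three points
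$\tilde K_w(z)+c\Delta$ with $c\ne0$. We show that in both games these values,
as functions of $z\in Z_w$, are three independent random equivariant functions.

In the real game, since (a) and (b) do not hold, the map
$(z,c)\mapsto\tilde K_w(z)+c\Delta$ is injective on
$Z_w\times(\Omega\setminus\{0\})$, and its image avoids the set on which $H_w$
was fixed. For each $c$, it commutes with $z\mapsto z^q$, so it maps each orbit
bijectively onto an orbit. Hence the three functions
$z\mapsto H_w(\tilde K_w(z)+c\Delta)$ are independent random equivariant
functions on $Z_w$. By~\eqref{eq:interp}, the three values of the cubic differ
from them by fixed equivariant functions.

In the ideal game, the three points are distinct, and are different from
$\tilde K_w(z)$. So the three values are the image of
$(R_{w,0}(z),R_{w,1}(z),R_{w,2}(z))$ under an invertible affine map of
$\F(z)^3$. They are therefore uniform, and independent for different orbits.

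This proves the claim. It follows that the distance between the views in the
two games is at most the probability that the {\em ideal} execution is bad.

\subsubsection*{The Bad Event is Unlikely:}

In the ideal game, $\Delta$ is independent of the $\tilde K_w$ and of the query
sets. For each gate, at most $4k\cdot3\cdot5k=60k^2$ values of $\Delta$ cause
(b). So (b) has probability at most $120sk^2/q\le sD^2/q$.

For (a), sample all the functions $\tilde L_w$ on an orbit at the first time
that any of them is needed there. At most $2Nk\le D$ points are sampled in this
way, and they include all the sets $Z_w$. Fix a gate $w$, and suppose that a
new orbit $\{z,z^q,\ldots,z^{q^{t-1}}\}$ is sampled. Since $w'\ne w''$, the value
$y=\tilde K_w(z)$ is uniform in $\F(z)$, given everything sampled earlier. The
values of $\tilde K_w$ on the orbit are $y,y^q,\ldots,y^{q^{t-1}}$.

Each of these values is uniform in $\F(z)$, so it equals a given earlier value
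with probability at most $1/q$. For $0\le i<j<t$, the equation
$y^{q^i}=y^{q^j}$ has at most $q^{t-1}$ solutions, so it also holds with
probability at most $1/q$. The new orbit thus creates a collision with
probability at most $tD/q$. Summing over the orbits and the gates, (a) has
probability at most $sD^2/q$.
\end{proof}

\section{Online Obfuscation for All Circuits}\label{sec:main}

We now combine the three steps. The algorithm $\Obf$ chooses the list of $C$.
It then writes the streams of the polynomials in the list, one after the
other, as in Definition~\ref{def:stream}, with $J=2D^2$ and with fresh
randomness for each stream. The algorithm $\Eval$ follows
Lemma~\ref{lem:eval}, and is always correct. Since $D\ge108k$, the length of
the tables satisfies
\begin{equation}\label{eq:length}
m=2(QJ+2k+1)\le22kD^2\le D^3-2.
\end{equation}

\begin{lemma}\label{lem:compose}
Assume that $\ell\ge s$, that $q\ge2^\lambda D^3$, and that $\Enc$ is
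$(S,k,3/q)$-linear-only for tables of length $m$. Then $(\Obf,\Eval)$ is
$(S,k,2^{-\lambda})$-secure.
\end{lemma}

\begin{proof}
Fix an attacker with memory $S$. For each position $i$ in the list, and each
vertex $v$ in the layer where the $i$-th stream begins, apply
Lemma~\ref{lem:point} to the part of the attacker that starts at $v$ and reads
that stream. Run these simulators in sequence, each time taking the one that
belongs to the vertex just produced. The result is a point attacker, and it
does not depend on $C$.

Once the list is fixed, the streams are independent. Replacing them one at a
time shows that, for every fixed list, the output of the point attacker is
within distance $4N/q$ of the output of the original attacker. Now average
over the list and apply Lemma~\ref{lem:garble}. The total error is at most
$$\frac{4N+2sD^2}{q}\le\frac{D^3}{q}\le2^{-\lambda}.\qedhere$$
\end{proof}

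\begin{theorem}\label{thm:formal}
Fix a wiring of size $s$, and let $\lambda,k\ge1$ and $n\ge32k$. Let
$\ell=s+\lambda+\lceil3\log(12s^2k)\rceil$. There is a
$\left(\frac12kn\ell,\;k,\;2^{-\lambda}\right)$-secure online obfuscator for the
wiring, such that:
\begin{enumerate}
\item $\Obf$ and $\Eval$ run in time $\poly(n,s,\lambda)$.
\item $\Obf$ uses $O(n+s^3k)\cdot\ell$ memory bits.
\item $\Eval$ uses $(2n+O(s+\log n))\cdot\ell$ memory bits.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Enc=\Enc_1$. Since $D=12s^2k$, we have $q\ge2^\lambda D^3$.
By~\eqref{eq:length} and since $n\ge32$, we have $m\le q\le q^{n/32}$ and
$3m\,q^{-n/16}\le3/q$. Security follows from Lemma~\ref{lem:linear} and
Lemma~\ref{lem:compose}.

The obfuscator stores $C$, $\Delta$, and the at most $2sD=O(s^3k)$ coefficients
of the $L_w$ and $H_w$. From these it evaluates any polynomial of the list at a
given point, using~\eqref{eq:gate} for the gates, without expanding the
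polynomial. Writing one stream takes another $O(n+k)$ field elements.

The evaluator stores $O(s)$ field elements for Lemma~\ref{lem:eval}. While
reading a stream it also stores two accumulators of $n+1$ elements each, and
counters. The whole stream has $O(Nmn)$ field elements, and each is produced
and processed in polynomial time.
\end{proof}

Theorem~\ref{thm:main} follows by taking $k=\lceil\sqrt S\rceil$ and $n=32k$,
with the wiring of size $O(s^2)$ from Section~\ref{sec:def}.

\begin{remark}
If $n\ge cs$ for a large enough constant $c$, the evaluator uses at most
$\frac52n\ell$ bits. An attacker with $\frac12kn\ell$ bits can then evaluate $C$
on $\lfloor k/5\rfloor$ inputs of her choice. By Theorem~\ref{thm:formal},
nothing that she can do reveals more than $k$ evaluations.
\end{remark}

\section{Arbitrary Polynomial Gaps}

To prove Theorem~\ref{thm:gap}, we replace $\Enc_1$ by additive secret sharing.
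Let $t=(m+2)\ell$. The encoding $\Enc_2(T)$ writes independent uniform vectors
$R_1,\ldots,R_t\in\F^m$, followed by $T+R$, where $R=\sum_jR_j$. A receiver
computes $u\cdot T$ with a single accumulator.

The next lemma is the argument of Hosseini, Lovett and Yaroslavtsev~\cite{HLY}
for the optimality of linear sketches, restated as a simulation. We include
the proof, using the entropy proof of Chang's lemma~\cite{IMR}.

\begin{lemma}\label{lem:shares}
If $m+2\le q$ and $k\ge3S+9\ell$, then $\Enc_2$ is $(S,k,2/q)$-linear-only.
\end{lemma}

\begin{proof}
Let $v_j$ be the vertex reached after $R_j$. The simulator samples
$v_1,\ldots,v_t$, whose distribution does not depend on $T$. Given these
vertices, the $R_j$ are independent, and $R_j$ is uniform on the set of vectors
that lead from $v_{j-1}$ to $v_j$. Except with probability $tq^{-3}\le1/q$, all
these sets have density at least $2^{-S}q^{-3}$. Condition on vertices for which
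this holds.

Let $\rho_j(u)=\Ex\chi(u\cdot R_j)$, and call $u$ {\em heavy} if
$\sum_j\rho_j(u)^2\ge t/2$. Let $u_1,\ldots,u_h$ be a maximal linearly
independent set of heavy vectors. For each $j$, the $h$ signs
$\chi(u_i\cdot R_j)$ would be uniform and independent if $R_j$ were uniform in
$\F^m$. By the density bound, their joint entropy is at least $h-S-3\ell$. A
sign with mean $\rho$ has entropy at most $1-\rho^2/(2\ln2)$, so subadditivity
gives
$$\sum_i\rho_j(u_i)^2\le2\ln2\cdot(S+3\ell).$$
Averaging over $j$, we get $h\le4\ln2\cdot(S+3\ell)\le k$.

The simulator queries $u_1,\ldots,u_h$ and picks any table $T'$ with the same
answers. It samples $R$ from its conditional distribution, and feeds $T'+R$ to
the attacker at $v_t$. The expectations of $\chi(u\cdot(T+R))$ and
$\chi(u\cdot(T'+R))$ are equal when $u$ is heavy. Otherwise, both have absolute
value $\prod_j|\rho_j(u)|\le2^{-t/2}$, by the inequality of arithmetic and
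geometric means. By~\eqref{eq:fourier}, the distance between $T+R$ and $T'+R$
is at most $(q^m2^{-t})^{1/2}=1/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
It is enough to consider a fixed wiring of size $s$. Let
$\ell=c\,(s+\lambda+\lceil\log S\rceil)$ and $k=3S+9\ell$. For a large enough
constant $c$, we have $q\ge2^\lambda D^3$. Take $\Enc=\Enc_2$. Security follows
from~\eqref{eq:length}, Lemma~\ref{lem:shares} and Lemma~\ref{lem:compose}. The
stream has $O(Nmt)$ field elements, and the evaluator stores $O(s)$ of them.

For the second part, suppose that the obfuscator has random access to its
random tape. The tape holds $\Delta$ and the coefficients of the $L_w$ and
$H_w$. For each polynomial of the list, it also holds $B$, the first $e+k+1$
values of $A$, and the vectors $R_j$. Every element of the stream can be
computed from $C$ and the tape with $O(s)$ field elements of memory, by
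Horner's rule, Lagrange's formula and~\eqref{eq:gate}.

If one-way functions exist, so do pseudorandom functions~\cite{HILL,GGM}.
Replace the tape by the values of a pseudorandom function, and store only its
key. Correctness holds for every tape. The stream is computed from the tape in
polynomial time, so a polynomial-time attacker and distinguisher notice the
replacement with only negligible advantage.
\end{proof}

\end{document}
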